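# One Discounting Argument for Benefit Task Systems with Lookahead

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a benefit task system, an online algorithm moves through a sequence of states and earns a nonnegative benefit for each move. Jayram, Kimbrel, Krauthgamer, Schieber and Sviridenko proved that with lookahead $L\ge1$ a deterministic algorithm can achieve competitive ratio $(1+1/L)\sqrt[L]{L+1}$, and also $1+4/(L-7)$ when $L\ge 8$. Their proof uses two algorithms with separate analyses.

We derive both bounds from a single inequality about the discounting algorithm. The inequality compares the algorithm's plan with one that follows its previous plan for a random number of steps and then joins the offline optimum. An exponential discount gives the first bound. A quadratic discount gives the second, in the stronger form $1+4/L$ for every $L\ge1$.

## 1. INTRODUCTION

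A hosting provider that moves a server from one web site to another loses the use of that server while it is reloaded. The provider must therefore weigh present revenue against a better position later, with only a short forecast of demand to guide it. Jayram et al. [4] abstracted this situation as a *benefit task system*. Every move between states is allowed, every move earns a nonnegative benefit, and the algorithm sees the benefits of the current step and of the next $L$ steps.

The main theorem of [4] is the deterministic upper bound for general lookahead (Table 1 and Theorems 3 and 4 there). It says that benefit task systems admit the competitive ratio
$$
\min\Big\{\Big(1+\frac1L\Big)\sqrt[L]{L+1},\ \ 1+\frac4{L-7}\Big\}, \tag{1}
$$
where the second term applies for $L\ge8$.

The first term is $1+\Theta((\log L)/L)$ and comes from an algorithm that discounts future benefits exponentially. To remove the logarithm, [4] introduces a second algorithm, *intermittent reset*, which works in phases of varying length and gives up one selected step per phase. Its analysis charges each lost step to stretches of the two adjacent phases, distinguishes the parities of their lengths, checks that the stretches are disjoint, and rounds $L$ to a multiple of four.

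### Our results

We show that the second algorithm and its analysis are unnecessary. It is enough to let the discount factor vary along the lookahead window. One inequality, summed over time, gives a formula for the performance of every such algorithm with nonincreasing factors (Lemma 2). Two substitutions into the formula then prove (1), with a better second term (Theorem 3). Table 1 gives the comparison. As in [4], the bounds hold for arbitrary nonnegative benefits and have no additive constant.

| Bound in [4] | Algorithm in [4] | Bound here | Discount here |
|---|---|---|---|
| $(1+1/L)\sqrt[L]{L+1}$ | discounting | the same | exponential |
| $1+4/(L-7)$, for $L\ge8$ | intermittent reset | $1+4/L$, for $L\ge1$ | quadratic |

**Table 1: Deterministic upper bounds**

We also show that the formula is exact for general benefit task systems (Theorem 4). In that setting, no sharper analysis of the exponential discount could have removed the logarithm. The lower bounds, special cases and randomized algorithm of [4] are separate results, which we do not revisit.

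### Related work

The closest work is [4, Section 4.1]. From it we take the discounting algorithm, the telescoping sum, and the comparison with two alternatives: keeping the old plan, and joining the offline solution at once. For the exponential discount, our argument reduces to theirs. What we add is to join at a random intermediate time, whose distribution is matched to a more general discount. This makes the same short calculation yield $1+O(1/L)$. We know of no earlier proof of (1) by a single argument.

Replanning over a moving window is known in control theory as receding horizon control. Grüne and Rantzer [3] analyze it by telescoping the value of the plan. Grüne [2] uses comparison plans that follow an optimal plan for some steps and then switch to another control. Both papers concern cost minimization. For online optimization with switching costs, Lin, Goel and Wierman [5] obtain ratio $1+O(1/L)$ under a growth condition and an approximate triangle inequality. They use periodic synchronization, with averaging for convex costs and randomization for nonconvex costs. The recursion at the end of Section 5 is Moser's [6], from optimal stopping.

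**Organization.** Section 2 fixes the model. Section 3 recalls how to compute a plan, which matters only for running time. Section 4 contains the whole proof of (1). Section 5 shows that the analysis is tight.

## 2. THE PROBLEMS

**The benefit task system problem.** An instance consists of nonempty state sets $U_0=\{s_0\},U_1,\dots,U_\tau$ and a benefit $B(u,v)\ge0$ for every $u\in U_t$ and $v\in U_{t+1}$. States at different times are regarded as distinct. A solution picks $s_t\in U_t$ for each $t$ and earns $\sum_t B(s_t,s_{t+1})$. As in [4], maxima over sequences of states are taken to be attained, which is automatic for finite state sets.

An online algorithm with lookahead $L\ge1$ chooses $s_{t+1}$ at time $t$, knowing the instance up to $U_{t+L+1}$. We write $ON_t$ for the benefit of this move, and $OFF_t$ for the benefit of the corresponding move of a fixed optimal offline solution. The totals are $ON$ and $OFF$. The competitive ratio is the least $r$ such that $OFF\le r\cdot ON$ on all instances.

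We extend time to all integers. For $t<0$ and $t>\tau$, the set $U_t$ consists of one dummy state, and all added moves have benefit zero. These moves are forced and do not change $ON$ or $OFF$.

**The web server farm problem.** This is the special case with $k$ servers and $m$ sites in which a state is a vector $a\in\mathbb Z_{\ge0}^m$ with $\sum_i a_i\le k$. Site $i$ has demand $d_{i,t}\ge0$ and pays $b_{i,t}\ge0$ per unit served. The move from $a\in U_{t-1}$ to $a'\in U_t$ earns $\sum_i b_{i,t}\min\{d_{i,t},a_i,a'_i\}$.

**Plans.** Fix nonnegative weights $w_0,\dots,w_L$. A *plan* at time $t$ is a sequence $(z_0,\dots,z_{L+1})$ with $z_j\in U_{t+j}$ that starts at the algorithm's current state $z_0=s_t$. Its *value* is
$$\sum_{j=0}^L w_j\,B(z_j,z_{j+1}).$$
The lookahead is exactly what is needed to evaluate all plans.

## 3. OFFLINE COMPUTATION OF A PLAN

In this section we check that the two methods used in [4] to optimize over the window work for arbitrary weights.

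**Lemma 1.** *A plan of maximum value can be found with polynomially many arithmetic operations when the states and benefits are listed explicitly, and also in the web server farm problem.*

*Proof.* With explicit states, this is a longest path problem in a layered graph, which dynamic programming solves.

For the server farm, let $a$ be the current allocation. Build a network with nodes $(i,j)$ for each site $i$ and $0\le j\le L+1$, pool nodes $f_0,\dots,f_L$, and a sink. Node $(i,0)$ supplies $a_i$ units, $f_0$ supplies $k-\sum_i a_i$ units, and the sink absorbs all $k$. The arcs $(i,j)\to f_j\to(i,j+1)$, and the arcs from each $(i,L+1)$ to the sink, have unlimited capacity and zero profit. Writing $d=d_{i,t+j+1}$ and $b=b_{i,t+j+1}$ (both zero after time $\tau$), add two direct arcs from $(i,j)$ to $(i,j+1)$. The first has capacity $\lfloor d\rfloor$ and unit profit $w_jb$. The second has capacity one and unit profit $w_jb(d-\lfloor d\rfloor)$.

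The amounts that an integral flow sends through the nodes $(i,j)$ form a plan whose value is at least the flow's profit. Conversely, since $B$ is monotone, some best plan allocates all $k$ servers after its initial state. It yields a flow of equal profit: send the servers that stay at a site along the first direct arc and then the second, as capacity permits, and send all others through the pool. Finally, a feasible acyclic minimum-cost flow problem with integral supplies and capacities has an integral optimum, computable in strongly polynomial time [1]. ∎

## 4. A DETERMINISTIC ONLINE ALGORITHM

In this section we analyze the algorithm for a general discount and then substitute two particular discounts.

### 4.1 The discounting algorithm

Choose factors $1>\rho_1\ge\rho_2\ge\dots\ge\rho_L>0$, and use the weights $w_0=1$ and $w_j=\rho_1\cdots\rho_j$. At each time, the algorithm finds a plan of maximum value and makes its first move. Define
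$$
\gamma=\sum_{j=1}^L w_j(1-\rho_j). \tag{2}
$$

**Lemma 2.** *On every instance, the discounting algorithm satisfies $ON\ge\gamma\cdot OFF$.*

*Proof.* Let $V_t$ be the value of the plan chosen at time $t$. Fix $t$, and write the plan chosen at time $t-1$ as $(s_{t-1},y_0,\dots,y_L)$. Then $y_0=s_t$ and
$$
V_{t-1}-ON_{t-1}=\sum_{j=0}^{L-1}w_{j+1}B(y_j,y_{j+1}).
$$
Let $x_j$ be the offline state at time $t+j$. Since the factors are nonincreasing, there is a random index $J\in\{0,\dots,L\}$ with $\Pr[J\ge j]=\rho_j$ for $1\le j\le L$. Consider the following plan at time $t$:
$$
(y_0,\dots,y_J,\ x_{J+1},\dots,x_{L+1}).
$$
Number its moves $0,\dots,L$. Move $j$ earns $B(y_j,y_{j+1})$ if $J>j$, earns $OFF_{t+j}$ if $J<j$, and earns at least zero if $J=j$. The maximum value $V_t$ is at least the expected value of this plan, so
$$
\begin{aligned}
V_t&\ \ge\ \sum_{j=0}^{L-1}w_j\rho_{j+1}B(y_j,y_{j+1})+\sum_{j=1}^L w_j(1-\rho_j)\,OFF_{t+j}\\
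&\ =\ V_{t-1}-ON_{t-1}+\sum_{j=1}^L w_j(1-\rho_j)\,OFF_{t+j}.
\end{aligned}
$$
Sum over all integers $t$. Only finitely many terms are nonzero, so the $V_t$ cancel and $ON\ge\gamma\cdot OFF$ remains. ∎

### 4.2 Two choices of discount

**Theorem 3.** *For every $L\ge1$, the discounting algorithm for benefit task systems has competitive ratio at most*

*(a) $(1+1/L)\sqrt[L]{L+1}$, if all factors equal $1/\sqrt[L]{L+1}$;*

*(b) $1+4/L$, if $(\rho_1,\dots,\rho_L)=\big(\frac{L+1}{L+3},\dots,\frac35,\frac24\big)$, that is, $\rho_j=\frac{L+2-j}{L+4-j}$.*

*In particular, the better of the two choices is a deterministic online algorithm whose competitive ratio is at most (1).*

*Proof.* By Lemma 2, the ratio is at most $1/\gamma$.

(a) If all factors equal $\rho$, the sum (2) telescopes to $\gamma=\rho(1-\rho^L)$. For $\rho^L=1/(L+1)$, this is the reciprocal of the stated bound.

(b) Write $\gamma_L$ for the sum (2), with $\gamma_0=0$. We show by induction that $\gamma_L\ge L/(L+4)$. Deleting $\rho_1$ leaves the list of factors for $L-1$, so
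$$
\gamma_L=\rho_1(1-\rho_1+\gamma_{L-1})
\ \ge\ \frac{L+1}{L+3}\Big(\frac2{L+3}+\frac{L-1}{L+3}\Big)
=\Big(\frac{L+1}{L+3}\Big)^2\ \ge\ \frac L{L+4}.
$$
The last step holds because $(L+1)^2(L+4)=L(L+3)^2+4$. ∎

The algorithm in (a) is exactly that of [4, Theorem 3]. In (b), the weight $w_j$ is proportional to $(L+2-j)(L+3-j)$, which is why we call the discount quadratic.

## 5. A LOWER BOUND FOR DISCOUNTING ALGORITHMS

In this section we show that Lemma 2 cannot be improved. The instance is a general benefit task system, and we make no tightness claim for the server farm.

**Theorem 4.** *For any factors $1>\rho_1\ge\dots\ge\rho_L>0$, the competitive ratio of the discounting algorithm on benefit task systems is exactly $1/\gamma$.*

*Proof.* Lemma 2 gives the upper bound. Since $\gamma\le\sum_{j=1}^Lw_{j-1}(1-\rho_j)=1-w_L<1$, we can choose $0<\epsilon\le1-\gamma$. Start at a state $p_0$, and use states $p_0,\dots,p_L,q$ at each time $1,\dots,\tau$. The only nonzero benefits are
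$$
B(p_0,p_0)=\gamma+\epsilon,\qquad B(p_{j-1},p_j)=\rho_j\quad(1\le j\le L),\qquad B(q,q)=1.
$$

Suppose the algorithm is at $p_0$ at a time $0\le t<\tau-L$, and let $W=\sum_{j=1}^Lw_j$. The plan $(p_0,p_0,p_1,\dots,p_L)$ has value
$$\gamma+\epsilon+\sum_{j=1}^Lw_j\rho_j=W+\epsilon.$$
Now take any plan whose first move leaves $p_0$, and let $J\le L$ be the largest index such that the plan begins with $p_0,p_1,\dots,p_J$. Its move $J$ earns zero and each later move earns at most one. Its value is therefore at most
$$\sum_{j=0}^{J-1}w_j\rho_{j+1}+\sum_{j=J+1}^Lw_j=W.$$

Hence the algorithm stays at $p_0$ through time $\tau-L$, and $ON\le(\gamma+\epsilon)\tau+L$. Moving to $q$ and staying there earns $\tau-1$. Let $\tau\to\infty$ and then $\epsilon\to0$. ∎

Two consequences follow. First, $\rho(1-\rho^L)$ is largest when $\rho^L=1/(L+1)$, so no exponential discount beats Theorem 3(a) on general benefit task systems.

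Second, the best factors can be read off from the identity
$$\gamma(\rho_1,\dots,\rho_L)=\rho_1\big(1-\rho_1+\gamma(\rho_2,\dots,\rho_L)\big).$$
Maximizing one factor at a time, from last to first, shows that the maximum of $\gamma$ is $c_L$, where
$$
c_0=0,\qquad c_n=\Big(\frac{1+c_{n-1}}2\Big)^2.
$$
It is attained at $\rho_j=(1+c_{L-j})/2$. These factors are admissible, because $c_n<1$ and $c_n-c_{n-1}=(1-c_{n-1})^2/4>0$. Thus $1/c_L$ is the best ratio among the algorithms of Section 4.1, and this one choice meets both bounds of Theorem 3. For $L=2$ it gives $2.56$, whereas (1) gives about $2.598$. The numbers $A_n=\sqrt{c_n}$ satisfy Moser's recursion $A_n=(1+A_{n-1}^2)/2$ from [6].
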